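# Query Rewriting under Non-Interacting Matching Dependencies: A Counterexample, a Corrected Theorem and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Matching dependencies (MDs) tell a cleaning process which attribute values to make equal. The *resolved answers* to a query are those that survive every cleaning with the fewest changes. The main theorem of Gardezi, Bertossi and Kiringa (2010) concerns non-interacting MDs and conjunctive queries with no existential join on a changeable attribute. It states that a rewriting with counting and transitive closure returns exactly the resolved answers.

This statement is false, so it cannot be proved at full strength. It fails on an instance with four tuples, and one query in the class has a coNP-complete resolved answer problem.

For the same MDs, queries and rewriting, we give a short, self-contained proof of a corrected theorem. The rewriting is always sound. It is complete if every tie for the most frequent value in a group of matched cells involves more values than the *width* of the query, a syntactic parameter. In particular, it is complete on all instances for queries of width at most one. For every width of at least two, there is a query for which the bound on ties is sharp.

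## 1. Introduction

When several tuples describe one real-world entity, their values may disagree, and cleaning has to reconcile them. Matching dependencies [4, 5] are rules for this task: if two tuples are similar on some attributes, they must be made equal on others. The rules leave the common value open, so a database can usually be cleaned in several ways.

**Example 1.** Consider the MD $m:\ R[A]=R[A]\to R[B]\rightleftharpoons R[B]$ and the instance below.

| $R$ | $A$ | $B$ | $C$ |
|---|---|---|---|
| $t_1$ | $a$ | $1$ | $d$ |
| $t_2$ | $b$ | $2$ | $d$ |
| $t_3$ | $c$ | $1$ | $e$ |
| $t_4$ | $a$ | $2$ | $e$ |

The MD requires $t_1[B]$ and $t_4[B]$ to become equal. The two cheapest cleanings set both to $1$ or both to $2$. Consider the query

$$\mathcal Q(y,z):\ \exists x\,\exists x'\,\exists u\,\big(R(x,y,u)\wedge R(x',z,u)\big).$$

The pair $(1,2)$ is an answer after either cleaning. It comes from $t_1,t_2$ in the first case and from $t_3,t_4$ in the second. □

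Gardezi, Bertossi and Kiringa [9] call the cheapest cleanings *minimally resolved instances* (MRIs), and the answers common to all of them *resolved answers*. In the spirit of consistent query answering (CQA) [1], they propose to obtain these answers by posing a rewritten query to the dirty database. Their main result, Theorem 4 of [9], asserts that their algorithm *Rewrite* achieves this for non-interacting MDs and a class of queries called *ucajCQ*. The method was developed further in [7, 8], and the later account in [2, Sec. 2.2] reports it for the same class of queries. We know of no earlier correction.

Our contributions, all for non-interacting MDs and *ucajCQ* queries, are the following.

1. We show that Example 1 refutes Theorem 4 of [9], and we locate the step of its proof that fails.

2. We prove that *Rewrite* returns exactly those resolved answers that have the same witness in all MRIs. It returns all resolved answers if every tie involves more values than the width of the query. The original conclusion therefore holds for queries of width at most one. The proof starts from the definitions and has one idea: break every tie against the answer being tested.

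3. We show that the bound on ties cannot be lowered as a function of the width. We also exhibit a query of width two for which no polynomial-time rewriting exists, unless P = NP.

Section 2 fixes the terminology. Section 3 presents the rewriting and its failure. Section 4 describes the MRIs, and Section 5 states the corrected theorem. Section 6 treats intractability and related work in CQA, and Section 7 concludes. The proofs are in the appendix.

## 2. Preliminaries

The notions in this section are those of [9], phrased in terms of a graph.

An instance is a finite set of tuples. Each tuple has an identifier that is never updated. A *cell* is a pair $(t,A)$, where $t$ is an identifier and $A$ is an attribute of its relation. The value of a cell $\gamma$ in $D$ is written $D[\gamma]$.

An MD has the form

$$R[\bar A]\approx S[\bar B]\ \to\ R[\bar C]\rightleftharpoons S[\bar E],$$

where $R$ and $S$ may coincide and $\approx$ is a conjunction of fixed similarity predicates. Suppose that $t\in R(D)$ and $s\in S(D)$ satisfy $t[\bar A]\approx s[\bar B]$. Then the MD *links* the cells $(t,C_k)$ and $(s,E_k)$ in $D$, for every $k$. Links are undirected.

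**Definition 1.** Fix a finite set $M$ of MDs.

(a) The *modifiable* cells of $D$ form the least set that contains both ends of every link with unequal values, and contains every cell linked to one of its members.

(b) For instances with the same identifiers, $(D,D')\models M$ if cells linked in $D$ have equal values in $D'$, and cells that are not modifiable in $D$ keep their values. We call this a *step*. An instance $D'$ is *stable* if $(D',D')\models M$.

(c) A *resolved instance* of $D$ is a stable instance reached from $D$ by finitely many steps. It is an *MRI* if no resolved instance differs from $D$ in fewer cells.

(d) A tuple $\bar a$ is a *resolved answer* to a query $\mathcal Q$ if $\mathcal Q[\bar a]$ holds in every MRI of $D$. □

An attribute is *changeable* if it occurs on the right-hand side of an MD in $M$. The set $M$ is *non-interacting* if no changeable attribute occurs on a left-hand side. The *attribute classes* are the classes of the equivalence relation generated by the pairs $R[C_k]\rightleftharpoons S[E_k]$ in $M$.

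Queries have the form

$$\mathcal Q(\bar x):\ \exists\bar u\,\big(R_1(\bar v_1)\wedge\dots\wedge R_n(\bar v_n)\big),$$

where the $\bar v_i$ are lists of variables. We write $v_{iA}$ for the variable at attribute $A$ of the $i$th atom. A *witness* for $\mathcal Q[\bar a]$ in an instance is a list $t_1,\dots,t_n$ of identifiers of tuples to which some satisfying assignment sends the $n$ atoms.

**Definition 2.** A query is in *ucajCQ* if every bound variable that occurs at a changeable attribute occurs only once in the atoms. A pair $(i,A)$ is an *output position* if $A$ is changeable and $v_{iA}$ is free. □

## 3. The Rewriting Revisited

The rewriting counts values in groups of cells that must become equal.

**Definition 3.** A *block* of $D$ is a connected component of the graph formed by its cells and links. The block of $(t,A)$ is denoted by $K(t,A)$. A *mode* of a block is a value that occurs in it, in $D$, at least as often as any other value. A block is *tied* if it has more than one mode. To *fill* a block with a value is to give that value to all its cells. □

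The attributes of the cells of a block all lie in one attribute class.

Algorithm *Rewrite* [9, Table 2] obtains a query $\mathcal Q'$ from $\mathcal Q$ atom by atom. Let $\bar v_i'$ be $\bar v_i$ with a fresh variable at each output position. Showing the identifier $t$ explicitly, the $i$th atom is replaced by

$$R_i(t;\bar v_i')\ \wedge\bigwedge_{(i,A)\text{ output}}\forall z\,\Big[\mathit{Count}\{\gamma\in K(t,A)\mid D[\gamma]=v_{iA}\}>\mathit{Count}\{\gamma\in K(t,A)\mid D[\gamma]=z\wedge z\ne v_{iA}\}\Big],$$

with $t$ and the fresh variables existentially quantified. In [9], membership in $K(t,A)$ is expressed by a transitive closure predicate $\mathit{TS}$, and each count is written as a sum over the attributes in the class of $A$.

The universally quantified condition says exactly that **$v_{iA}$ is the only mode of $K(t,A)$**. For fixed $\mathcal Q$ and $M$, the query $\mathcal Q'$ can be evaluated in polynomial time whenever the similarity predicates can.

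Theorem 4 of [9] asserts that, for non-interacting $M$ and $\mathcal Q$ in *ucajCQ*, the query $\mathcal Q'$ returns the resolved answers on every instance.

**Example 2.** (Example 1 continued) The set $\{m\}$ is non-interacting. The query is in *ucajCQ*, because its only repeated bound variable, $u$, occurs at the unchangeable attribute $C$. We have seen that $(1,2)$ is a resolved answer.

The block $\{(t_1,B),(t_4,B)\}$ is tied, and all other blocks are singletons. So only $t_3$ satisfies the first rewritten atom with $y=1$, and only $t_2$ satisfies the second with $z=2$. These tuples disagree on $C$. Hence $\mathcal Q'$ does not return $(1,2)$, and the assertion is false. □

The failure does not depend on the self-join. It persists if we move $t_2$ and $t_4$ to a new relation $R'$, use $R'$ in the second atom, and take the MD $R[A]=R'[A]\to R[B]\rightleftharpoons R'[B]$.

The gap is in the second half of the proof in [9]. That argument takes a witness from an *arbitrary* MRI and concludes that it satisfies $\mathcal Q'$. The values of such a witness are modes, but they need not be the only modes. Even where the conclusion is true, the MRI has to be chosen.

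## 4. Resolved Instances

In Example 1, the MRIs correspond to the modes of the tied block. The same holds in general.

**Proposition 1.** For non-interacting $M$, the MRIs of $D$ are exactly the instances obtained by filling each block of $D$ with one of its modes. □

This is Corollary 1 of [9], where it is derived from two lemmas. We prove it directly by counting changed cells. Grouping cells into classes that receive a common value of least cost goes back at least to [3].

## 5. Resolved Query Answering: The Corrected Theorem

The tie in Example 1 cannot be broken against the answer $(1,2)$, because the answer uses both modes. The next definition bounds the number of modes that an answer can use.

**Definition 4.** The *components* of $\mathcal Q$ are the groups of atoms connected through shared bound variables. For a component and an attribute class, count the distinct free variables at the output positions of that component whose attributes lie in that class. The *width* $w(\mathcal Q)$ is the largest such count, or $0$ if there is no output position. □

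**Example 3.** The query in Example 1 has width two. Identifying $y$ with $z$ gives width one. So does dropping the join on $u$, which separates the atoms into two components. □

**Theorem 1.** Let $M$ be non-interacting, let $\mathcal Q$ be in *ucajCQ*, and let $D$ be any instance.

(a) $\mathcal Q'$ returns $\bar a$ on $D$ iff a single list of identifiers is a witness for $\mathcal Q[\bar a]$ in all MRIs of $D$. In particular, $\mathcal Q'$ returns only resolved answers.

(b) If every tied block of $D$ has more than $w(\mathcal Q)$ modes, then $\mathcal Q'$ returns exactly the resolved answers. This condition holds on every instance if $w(\mathcal Q)\le 1$, and for every query if $D$ has no tied block. □

The following *ucajCQ* queries have width at most one, so the conclusion of [9] holds for them:

- those with at most one free variable at changeable attributes, including the queries used in [9] to illustrate *Rewrite*;
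- all those without self-joins, when each $\rightleftharpoons$ in $M$ pairs an attribute with itself.

For the remaining queries, the rewriting still yields the resolved answers after a case distinction on the small ties. Call a tied block *narrow* if it has at most $w(\mathcal Q)$ modes.

**Corollary 1.** Let $M$ be non-interacting and let $\mathcal Q$ be in *ucajCQ*. Then $\bar a$ is a resolved answer from $D$ iff $\mathcal Q'$ returns $\bar a$ on every instance obtained from $D$ by filling each narrow block with one of its modes. □

With $s\geq 1$ narrow blocks, this takes at most $w(\mathcal Q)^s$ evaluations of $\mathcal Q'$. The threshold in Theorem 1(b) cannot be lowered.

**Proposition 2.** Let $2\le j\le k$. For the MD of Example 1, there are a *ucajCQ* query of width $k$ and an instance on which its rewriting misses a resolved answer. The instance has a single tied block, and that block has exactly $j$ modes. □

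## 6. Intractability and the CQA Connection

One might hope to save the original statement by changing the rewriting. The next result rules this out for polynomial-time rewritings, unless P = NP.

**Theorem 2.** Consider the predicates $R[A,B]$ and $S[C_1,\dots,C_6]$, the non-interacting MD $R[A]=R[A]\to R[B]\rightleftharpoons R[B]$, and the *ucajCQ* query of width two

$$\mathcal Q(y,z):\ \exists x_1\cdots\exists x_6\,\Big(S(x_1,\dots,x_6)\wedge\bigwedge_{i=1}^{3}R(x_i,y)\wedge\bigwedge_{i=4}^{6}R(x_i,z)\Big).$$

Deciding whether a given pair is a resolved answer from a given instance is coNP-complete. □

The coNP-complete example in [9, Theorem 5] uses a query outside *ucajCQ*. Theorem 2 places the hardness inside the class.

Our techniques have precedents. By Proposition 1, a tied block behaves like an OR-object shared by its cells, and tractable and hard conjunctive queries over OR-objects were studied in [10]. Testing certainty in one least favorable repair is a known device in CQA [6, 12], and Theorem 1(b) applies it to ties. The reduction for Theorem 2, in which the query detects a falsified clause, follows the pattern of Schaerf's reduction for description logics [13].

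## 7. Conclusions

For non-interacting MDs and *ucajCQ* queries, the rewriting of [9] finds the answers that have one witness valid in all MRIs. These are all the resolved answers when the query has width at most one, or more generally when the instance has no narrow block. At width two the rewriting can miss answers, and the problem can be coNP-complete.

The width condition is sufficient, and it is sharp as a bound in terms of width. We have not classified the individual queries of larger width. We also make no claim about the extension to cyclic sets of MDs that is sketched in [9] after Theorem 4.

## Appendix A. Proofs

The first two proofs are the whole argument for the corrected theorem.

**Proof of Proposition 1.** Steps alter only changeable attributes, and links depend only on unchangeable ones. So the links never change, and every resolved instance is constant on each block of $D$. On a block $K$ it therefore changes at least $|K|-f_K$ cells, where $f_K$ is the frequency of a mode. Equality holds iff $K$ is filled with a mode.

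Conversely, let $D'$ fill every block with a mode. If this alters a block, then that block is not constant in $D$. It therefore contains a link with unequal values, and by connectivity all its cells are modifiable. Thus $(D,D')\models M$. Also, $D'$ is stable, since it has the same links as $D$. So every such $D'$ is resolved and attains the lower bound. □

**Proof of Theorem 1.** Fix $\bar a$ and substitute it for the free variables. Let $a_{iA}$ be the constant placed at the output position $(i,A)$.

Call a list $\bar t=t_1,\dots,t_n$, with $t_i$ in $R_i$, a *candidate* if one assignment to the bound variables makes the $i$th atom agree with $t_i$ on all unchangeable attributes, for every $i$. The instance $D$ and its MRIs have the same candidates.

A bound variable at a changeable attribute occurs nowhere else, so it imposes no condition. The same is true of the fresh variables in $\mathcal Q'$. With $(i,A)$ ranging over the output positions, this gives:

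- **(W)** $\bar t$ is a witness for $\mathcal Q[\bar a]$ in an MRI iff $\bar t$ is a candidate and the MRI fills each $K(t_i,A)$ with $a_{iA}$.
- **(R)** $\mathcal Q'$ returns $\bar a$ on $D$ iff, for some candidate $\bar t$, each $a_{iA}$ is the only mode of $K(t_i,A)$.

(a) By Proposition 1, MRIs exist, and they all fill a block with a given value iff that value is the block's only mode. Now compare (W) and (R).

(b) The sentence $\mathcal Q[\bar a]$ is the conjunction of its components, and $\mathcal Q'[\bar a]$ is the conjunction of their rewritings. So we may assume that there is just one component.

Let $\bar a$ be a resolved answer, and consider a tied block. At most $w(\mathcal Q)$ constants $a_{iA}$ have $A$ in the attribute class of that block, so some mode of the block differs from all of them. Fill every tied block with such a mode, and every other block with its only mode.

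The result is an MRI, so it has a witness $\bar t$. By (W) and our choice of modes, no $K(t_i,A)$ is tied. Hence each $a_{iA}$ is the only mode of $K(t_i,A)$, and (R) shows that $\mathcal Q'$ returns $\bar a$. The reverse inclusion is part (a). □

**Proof of Corollary 1.** An instance obtained by filling the narrow blocks with modes has the same blocks as $D$, and none of them is narrow any longer. By Proposition 1, its MRIs are the MRIs of $D$ that agree with that filling. Every MRI of $D$ agrees with some such filling. Apply Theorem 1(b) to each of these instances. □

**Proof of Proposition 2.** Take the query

$$\mathcal Q(y_1,\dots,y_k):\ \exists u\,\exists x_1\cdots\exists x_k\ \bigwedge_{i=1}^k R(x_i,y_i,u).$$

For $\ell,h\in\{1,\dots,j\}$, let $D$ contain the tuple $(p_{\ell h},h,d_\ell)$. The $d_\ell$ are distinct, and the $p_{\ell h}$ are distinct except that $p_{11}=\dots=p_{jj}$. The $B$-cells of the tuples with $\ell=h$ form a block with modes $1,\dots,j$. All other blocks are singletons.

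Let $\bar a=(1,2,\dots,j,j,\dots,j)$, of length $k$, and consider the MRI that fills the tied block with $h$. The tuples with $C$-value $d_\ell$ carry all the $B$-values $1,\dots,j$ if $\ell=h$, and they lack the value $\ell$ otherwise. So this MRI has witnesses for $\mathcal Q[\bar a]$, and all of them use $u=d_h$.

Thus $\bar a$ is a resolved answer. Since $j\ge2$, no witness is common to all MRIs. By Theorem 1(a), $\mathcal Q'$ misses $\bar a$. □

**Proof of Theorem 2.** By Proposition 1, we can certify that a pair is not a resolved answer by guessing a mode for each block and evaluating $\mathcal Q$. So the problem is in coNP.

For hardness, we use the NP-completeness of satisfiability for CNF formulas with at most three literals per clause [11]. Given such a formula $\varphi$, build an instance as follows.

- $R$ contains $(p,0)$ and $(p,1)$ for each propositional variable $p$. It also contains $(\bot,0)$ and $(\top,1)$, where $\bot$ and $\top$ are new constants.
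- $S$ contains one tuple per clause. Its first three entries list the variables that occur positively in the clause, padded with $\bot$. Its last three entries list those that occur negatively, padded with $\top$.

By Proposition 1, the MRIs correspond to the truth assignments. In an MRI, $\mathcal Q[0,1]$ holds iff some clause has all its positive variables set to $0$ and all its negated variables set to $1$. This says that the assignment falsifies $\varphi$. Hence $(0,1)$ is a resolved answer iff $\varphi$ is unsatisfiable. □
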